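\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.4cm]{geometry}
\newcommand{\vt}{\vartheta}
\newcommand{\vp}{\varphi}
\newcommand{\ve}{\varepsilon}
\newcommand{\e}{{\rm e}}
\newcommand{\ii}{{\rm i}}
\newcommand{\dd}{{\rm d}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\QQ}{{\mathbb Q}}
\newcommand{\one}{{\bf 1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\osc}{osc}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{example}{Example}
\allowdisplaybreaks

\title{Exact asymptotics for a Markov-modulated multi-timescale model,\\ with applications to infinite-server queues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the exact asymptotics of $\PP(A(nY_n)\geqslant un)$. Here $A(\cdot)$ is a light-tailed L\'evy process with positive mean and steep exponent, and $Y_n$ is a bounded, time-dependent additive functional of a finite irreducible Markov chain running at speed $\vp_n\to\infty$. No relation between $\vp_n$ and $n$ is imposed. One formula covers all levels $u$ above the mean, except a single critical level when $n/\vp_n$ is unbounded. If $n/\vp_n$ is unbounded and $u$ is supercritical, we assume that the state with the largest input changes only at finitely many simple crossings, and add tail conditions if the horizon is infinite. Each crossing contributes the same explicit function of one parameter: Stirling's approximation of a Gamma function divided by that Gamma function. For a finite horizon, analytic data and direct transitions at the crossings, this gives a phase transition at $\vp_n\asymp\sqrt n$. There the power of $n$ in the prefactor depends continuously on the parameters, and beyond it the exponent contains logarithms. The results apply to the Markov-modulated infinite-server queue, whose exact asymptotics were known for an unscaled chain only. They cover service times drawn upon arrival (transient and stationary) and modulated service rates (stationary).
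\end{abstract}

\section{Introduction, preliminaries, notation, literature}

Let $J(\cdot)$ be an irreducible continuous-time Markov chain on $\{1,\dots,d\}$ with generator $Q=(q_{mm'})$, invariant law $p^\circ$ and arbitrary initial law $p$. Fix $T\in(0,\infty]$ and a function $g=(g_1,\dots,g_d)$ on $[0,T]$, to be read as $[0,\infty)$ if $T=\infty$. Let $A(\cdot)$ be a L\'evy process, independent of $J(\cdot)$, with $\alpha(\vt):=\log\E\,\e^{\vt A(1)}$. For speeds $\vp_n>0$ put $\psi_n:=n/\vp_n$ and
\[
Y_\vp:=\int_0^T g_{J(\vp s)}(s)\,\dd s,\qquad C_n:=A(nY_{\vp_n}),\qquad \xi_n(u):=\PP(C_n\geqslant un).
\]
We look for an explicit asymptotic equivalent of $\xi_n(u)$. When $A(\cdot)$ is a Poisson process, $C_n$ is the number of customers in a Markov-modulated infinite-server queue; see Section~\ref{APP}. The following is assumed throughout.

\begin{assumption}\label{A1}
{\rm(a)} The $g_m$ are non-negative, continuously differentiable and not all identical. All $g_m$ and $g_m'$ are bounded and integrable.

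{\rm(b)} The function $\alpha$ is finite on an open interval containing $0$, $\alpha'$ tends to $\infty$ at the right end of that interval, and $a:=\alpha'(0)>0$. Either $A(1)$ is non-lattice, or $A(\cdot)$ is integer-valued with span $1$ and $n$ runs through values for which $un$ is an integer.
\end{assumption}

Put $\chi(\vt):=\vt$ in the non-lattice case and $\chi(\vt):=1-\e^{-\vt}$ in the lattice case. With $\bar g:=\max_m g_m$, define
\[
b:=\int_0^T p^\circ g(s)\,\dd s,\qquad b^+:=\int_0^T\bar g(s)\,\dd s,
\]
so that $0<b<b^+$. We always take $u>ab$.

\subsubsection*{Effect of multiple timescales}

Heemskerk and Mandjes \cite{HM} analyzed $A(\psi_nB(\vp_n))$ for a subordinator $B(\cdot)$, and distinguished a fast regime ($\psi_n\to0$) from a slow regime ($\psi_n\to\infty$). In both, the exponent of the tail probability contains sublinear terms that are powers of $\psi_n$ times $n$ or $\vp_n$. Their environment has independent increments, so the transform of the model is explicit.

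A Markovian environment differs in two ways. It has memory, so the transform solves a matrix differential equation with no closed-form solution in general. It is also bounded: $Y_\vp\leqslant b^+$. The second point splits the slow regime. If $u<ab^+$, the chain can cause the rare event on its own. If $u>ab^+$ it cannot. The chain is then pushed towards the state with the largest $g_m(s)$, while $A(\cdot)$ makes a large deviation too. Whenever that best state changes, the twisted chain loses its spectral gap. The new phenomena of this paper arise at those times.

\subsubsection*{Large deviations, contributions}

For $w\geqslant0$ let $H(s):=Q+wG(s)$, with $G:=\diag(g)$. Let $\Lambda(s)=\Lambda(s,w)$ be the Perron--Frobenius eigenvalue of $H(s)$, with positive left and right eigenvectors $l(s)$ and $r(s)$. We normalize them by $l\,r=1$ and $l\,r'=0$, where the prime is the derivative in $s$. Define
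\begin{equation}\label{LK}
L(w):=\int_0^T\Lambda(s,w)\,\dd s,\qquad K(w):=\big(p\,r(0)\big)\big(l(T)\one\big),
\end{equation}
with $l(\infty)$ understood as a limit. The next assumption is needed only if $u>ab^+$ and $\psi_n$ is unbounded.

\begin{assumption}\label{A2}
There are \emph{crossings} $0<s_1<\dots<s_D<T$, with $D\geqslant0$, such that at every other time $\bar g(s)$ is attained by a single state, the \emph{leader}. Call the successive leaders $i_0,\dots,i_D$. At $s_k$ the maximum is attained by $i_{k-1}$ and $i_k$ only, and
\[\kappa_k:=g'_{i_k}(s_k)-g'_{i_{k-1}}(s_k)>0.\]
If $T=\infty$, then also $\int_0^\infty\bar g^{\,\nu}<\infty$ for some $\nu\in(0,1)$, and there are $c,C>0$ such that, with $i=i_D$, for all large $s$ and $m\neq i$,
\[g_m\leqslant(1-c)g_i,\qquad |g_m'|\leqslant C|g_i'|,\qquad -Cg_i\leqslant g_i'\leqslant0.\]
\end{assumption}

Let $\ell_k$ be the least number of jumps that take $J(\cdot)$ from $i_{k-1}$ to $i_k$. Summing over the paths $i_{k-1}=m_0,m_1,\dots,m_{\ell_k}=i_k$, put
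\[
W_k:=\sum\frac{q_{m_0m_1}\cdots q_{m_{\ell_k-1}m_{\ell_k}}}{\prod_{t=1}^{\ell_k-1}\big(\bar g(s_k)-g_{m_t}(s_k)\big)}.
\]
Define $\ell_k'$ and $W_k'$ in the same way for paths from $i_k$ to $i_{k-1}$. For a direct transition, $\ell_k=1$ and $W_k=q_{i_{k-1}i_k}$. Finally,
\begin{equation}\label{R}
\delta_k(\vp,w):=\frac{W_kW_k'}{\kappa_k}\,\vp\,w^{1-\ell_k-\ell_k'},\qquad
R(\delta):=\frac{\sqrt{2\pi\delta}\,(\delta/\e)^\delta}{\Gamma(1+\delta)}.
\end{equation}
Note that $R(\delta)\sim\sqrt{2\pi\delta}$ as $\delta\downarrow0$, and $R(\delta)\to1$ as $\delta\to\infty$.

Our main result is Theorem~\ref{T2}. Let $\vt_n>0$ solve $\alpha'(\vt)L'(\psi_n\alpha(\vt))=u$, and put
\begin{equation}\label{sig}
w_n:=\psi_n\alpha(\vt_n),\qquad \sigma_n^2:=n\big(\alpha''(\vt_n)L'(w_n)+\psi_n\alpha'(\vt_n)^2L''(w_n)\big).
\end{equation}
For $u>ab^+$, under Assumption~\ref{A2}, and for \emph{every} sequence $\vp_n\to\infty$,
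\begin{equation}\label{MAIN}
\xi_n(u)\sim\frac{K(w_n)}{\chi(\vt_n)\,\sigma_n\sqrt{2\pi}}\;\exp\big(\vp_nL(w_n)-\vt_nun\big)\prod_{k=1}^DR\big(\delta_k(\vp_n,w_n)\big).
\end{equation}
If $u<ab^+$, or if $\psi_n$ is bounded, the formula holds without the product and without Assumption~\ref{A2}. Three consequences stand out.

\begin{itemize}
\item[$\circ$] We obtain the exact asymptotics in the balanced regime $\vp_n=n$, including the constant.
\item[$\circ$] In the fast regime the chain can be replaced by its average if and only if $\vp_n/n^2\to\infty$.
\item[$\circ$] In the slow regime with $u>ab^+$, the form found in \cite{HM} breaks down. Suppose that $T<\infty$, $D\geqslant1$, $p_{i_0}>0$, that $g$ is analytic near the crossings, and that $\ell_k=\ell_k'=1$. For $\vp_n=n^f$ with $0\leqslant f<\frac12$, the prefactor is of order $n^{-1/2-D(1/2-f)}$. For $f=\frac12$ it is of order $n^{v-1/2}$, where $v>0$ depends on $Q$, $g$, $\alpha$ and $u$. For $\frac12<f<1$ the exponent contains a term of order $n^{2f-1}\log n$.
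\end{itemize}

\subsubsection*{Literature and motivation}

The Markov-modulated infinite-server queue \cite{DA,OP} is a standard model for service systems with overdispersed demand. Suppose the arrival rates are multiplied by $n$ and the chain is sped up by $n^f$. Central limit theorems are then known in the fast, balanced and slow regimes \cite{BDMc}, and logarithmic tail asymptotics are known for $f=0$, $f=1$ and $f>1$ \cite{BKMD,BM,DM}.

The closest work is by Blom, De Turck and Mandjes \cite{BDM}, who found the exact asymptotics for $f=0$, with prefactor $n^{-(D+1)/2}$. Their discussion leaves the case $f=1$ open, and suggests that for $f>1$ the exact asymptotics may equal those of an unmodulated queue. For the queues of Section~\ref{APP} we solve the first problem, and show that the suggestion is correct precisely for $f>2$. The same threshold occurs for L\'evy environments \cite{HM,HM2}, for which exact asymptotics on two timescales were already available.

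The theorem of Bahadur and Rao \cite{BR} has been extended to homogeneous Markov chains, see e.g.\ \cite{KM}, and to uniformly elliptic inhomogeneous chains with bounded summands \cite{DS}. In the slow regime with $u>ab^+$, the twist per unit of the chain's time is unbounded, which puts the problem outside those settings. Our last step, from the transform to the probability, follows the usual pattern of \cite{BR,CS,HM}.

The analysis of the transform borrows from adiabatic theory. The normalization $l\,r'=0$ is Kato's \cite{KATO}. The geometric factor it produces in $K$ is known in stochastic kinetics \cite{SN} and population dynamics \cite{MSS}, so the case of bounded $w$ in Theorem~\ref{T1} is of a familiar kind. Near a crossing we meet the imaginary-time version of the Landau--Zener problem \cite{ZEN}, which has been used in physics \cite{ZS}. Its solution by parabolic cylinder functions is classical. Rigorous Landau--Zener theorems such as \cite{HAG,WZ} concern unitary evolutions. What we need, and prove, is a vanishing \emph{relative} error for a positive, non-symmetric evolution with any number of states, uniformly over all values of $\delta_k$.

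\subsubsection*{Organization}
Section~\ref{TR} analyzes the transform of $Y_\vp$, and Section~\ref{EA} derives \eqref{MAIN}. Section~\ref{REG} makes the formula explicit in the fast and slow regimes. Section~\ref{APP} treats the queues, and Section~\ref{DISC} lists what remains open. Two technical proofs are in the appendices.

\section{Analysis of the transform}\label{TR}

We study $M(\vp,w):=\E\exp(\vp wY_\vp)$ along sequences of one of two types:
\begin{itemize}
\item[(B)] $w$ is bounded and $\vp\to\infty$;
\item[(U)] $w\to\infty$, Assumption~\ref{A2} holds, $\vp$ is bounded away from $0$, and $\vp\to\infty$ if $T=\infty$.
\end{itemize}
We write $z:=\vp w$ and $\ve:=1/w$. The constants $c,C>0$ may change from line to line, but do not depend on $\vp$, $w$ or $s$. All estimates hold sufficiently far along the sequence. The argument has three steps.
\begin{itemize}
\item[$\circ$] We bound the mixing time of the twisted chain (Sections 2.1--2.3).
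\item[$\circ$] We show that, away from the crossings, the evolution follows $r$ backwards in time and $l$ forwards in time (Section 2.4).
\item[$\circ$] We solve the problem in a window of length of order $z^{-1/2}$ around a crossing (Section 2.5).
\end{itemize}

\subsection{Preliminaries}
Define the positive matrices $U(s,t)$, $s<t$, by
\[
U_{mm'}(s,t):=\E\Big[\exp\Big(z\int_s^tg_{J(\vp x)}(x)\,\dd x\Big);\,J(\vp t)=m'\,\Big|\,J(\vp s)=m\Big].
\]
Then $\partial_sU=-\vp H(s)U$, $\partial_tU=\vp UH(t)$ and $M=p\,U(0,T)\one$, the last as a monotone limit if $T=\infty$. The matrix
\[\tilde Q(s):=\diag(r)^{-1}(H-\Lambda)\diag(r)\]
is a generator. Its invariant law is $\varpi_m:=l_mr_m$.

Put $q:=\max_m|q_{mm}|$. Comparison with diagonal entries and row sums gives $w\bar g-q\leqslant\Lambda\leqslant w\bar g$. With $\tilde g:=g-(\varpi g)\one$, perturbation theory gives
\begin{equation}\label{der}
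\partial_w\Lambda=\varpi g,\qquad \partial_w^2\Lambda=2\int_0^\infty\sum_m\varpi_m\tilde g_m\big(\e^{t\tilde Q}\tilde g\big)_m\dd t .
\end{equation}
The second expression is an asymptotic variance, and is positive unless $g(s)$ is a constant vector. By convexity $\varpi g\geqslant\Lambda/w$, so
\begin{equation}\label{conc}
\sum_m\varpi_m(\bar g-g_m)\leqslant\min\{q/w,\bar g\}.
\end{equation}
The Perron--Frobenius data of $Q+\diag(V)$ are analytic in $V$, and the eigenvalue vanishes at $V=0$. As $g$ and $g'$ are bounded and integrable, $L$ is analytic at each $w\geqslant0$ and $K$ is positive and continuous. Moreover
\[K(0)=1,\qquad L(0)=0,\qquad L'(0)=b,\qquad L''>0,\qquad L'(\infty)=b^+.\]
Finally, $q_{mm'}r_{m'}\leqslant(\Lambda-H_{mm})r_m\leqslant C(1+w)r_m$ for $m'\neq m$, and likewise for $l$. By irreducibility,
\begin{equation}\label{ratio}
r_{m'}/r_m\leqslant C(1+w)^d,\qquad l_{m'}/l_m\leqslant C(1+w)^d,\qquad \varpi_m\geqslant c(1+w)^{-2d}.
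\end{equation}

\subsection{Eigenvalues near a crossing}
In case (U), fix $k$. Write $i=i_{k-1}$, $j=i_k$ and $P=\{i,j\}$, and let $F$ be the set of remaining states. We drop the index $k$ from $\kappa,\ell,\ell',W,W',\delta$.

\begin{lemma}\label{L1}
There is $c_0>0$ such that, on any sufficiently short fixed interval $N_k$ centered at $s_k$, the following holds for small $\ve$. The matrix $G+\ve Q$ has real eigenvalues $\lambda_+=\ve\Lambda$ and $\lambda_-\in[\lambda_+-c_0,\lambda_+)$. Its other eigenvalues have real part at most $\lambda_+-3c_0$. There are functions $\hat g_i,\hat g_j$, with $\hat g_m-g_m=O(\ve)$ in $C^1$ and $\lambda_-<\hat g_m<\lambda_+$, such that
\begin{equation}\label{quad}
(\lambda_\pm-\hat g_i)(\lambda_\pm-\hat g_j)=\ve^{\ell+\ell'}\hat W_\pm\hat W'_\pm .
\end{equation}
Here $\hat W_\pm-W$ and $\hat W'_\pm-W'$ are $O(|s-s_k|+\ve)$, and $\hat W_+,\hat W_+'$ have bounded derivatives in $s$. With $x_m:=\lambda_+-\hat g_m$,
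\begin{equation}\label{vec}
\frac{r_j}{r_i}=\frac{x_i}{\ve^\ell\hat W_+},\qquad\frac{\varpi_j}{\varpi_i}=\big(1+O(\ve)\big)\frac{x_i}{x_j},\qquad\varpi(F)=O(\ve).
\end{equation}
\end{lemma}

\begin{proof}
For $(s,\lambda,\ve)$ near $(s_k,\bar g(s_k),0)$, eliminate the coordinates in $F$. The eigenvalue problem becomes that of the $2\times2$ matrix
\[
E:=G_{PP}+\ve Q_{PP}+\ve^2Q_{PF}(\lambda-G_{FF}-\ve Q_{FF})^{-1}Q_{FP},
\]
which is analytic in $(g(s),\lambda,\ve)$. By the implicit function theorem, $\lambda-E_{mm}=(\lambda-\hat g_m)u_m$ for $m\in P$. Here $\hat g_m$ is analytic in $(g(s),\ve)$ and $u_m$ in $(g(s),\lambda,\ve)$, and at $\ve=0$ they equal $g_m$ and $1$.

A shortest path between $i$ and $j$ has all its inner states in $F$. So the Neumann series shows that $E_{ij}=\ve^\ell u_i\hat W$ and $E_{ji}=\ve^{\ell'}u_j\hat W'$, with $\hat W,\hat W'$ analytic and equal to $W,W'$ at the base point. The equation $\det(\lambda-E)=0$ thus reads $(\lambda-\hat g_i)(\lambda-\hat g_j)=\ve^{\ell+\ell'}\hat W\hat W'$. By the intermediate value theorem it has a root $\lambda_+$ above both $\hat g_m$ and a root $\lambda_-$ below both. The other $d-2$ eigenvalues are close to the $g_m(s)$, $m\in F$.

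Let $\hat W_\pm,\hat W'_\pm$ be the values at $\lambda_\pm$. The derivative bound holds because $\lambda_+'=\varpi g'$ is bounded. The eigenvector equations are $x_ir_i=\ve^\ell\hat W_+r_j$ and $x_iu_il_i=\ve^{\ell'}\hat W_+'u_jl_j$. With \eqref{quad} they give the first two claims in \eqref{vec}, and \eqref{conc} gives the third.
\end{proof}

The function $\hat g_j-\hat g_i=x_i-x_j$ has a unique zero $s_k^\ve=s_k+O(\ve)$ in $N_k$. By \eqref{quad},
\begin{equation}\label{gap}
\lambda_+-\lambda_-=\frac12\sum_\pm\sqrt{(\hat g_j-\hat g_i)^2+4\ve^{\ell+\ell'}\hat W_\pm\hat W_\pm'}\;\asymp\;|s-s_k^\ve|+\ve^{(\ell+\ell')/2}.
\end{equation}
We take the intervals $N_k$ disjoint and inside $(0,T)$.

\subsection{Mixing of the twisted chain}
Put $\omega\equiv1$ in case (B). In case (U) let $\omega(s)$ be the minimum of $1$ and the numbers $|s-s_k^\ve|+\ve^{(\ell_k+\ell_k')/2}$. Define
\[
h:=1+w\bar g,\qquad\gamma:=h\,\omega,\qquad\beta:=w\max_m|g_m'|.
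\]
Under Assumption~\ref{A2}, $\bar g$ is positive everywhere: at a crossing, two non-negative functions with different slopes cannot both vanish. Hence $\beta\leqslant Ch$ in both cases, and $\log h$ is Lipschitz. Let $\rho_m:=r_m'/r_m$ and $\check\rho_m:=l_m'/l_m$. Our normalization means that $\varpi\rho=\varpi\check\rho=0$.

\begin{lemma}\label{L2}
We have $\|\e^{t\tilde Q}-\one\varpi\|\leqslant C\e^{-c\gamma t}$, and the same bound holds for the generator $\diag(l)^{-1}(H^{\top}-\Lambda)\diag(l)$. Furthermore $\|\rho\|+\|\check\rho\|\leqslant C\beta/\gamma\leqslant C/\omega$.
\end{lemma}

\begin{proof}
The generator $\tilde Q/h$ has bounded diagonal entries, so all its entries are bounded. By Cramer's rule its resolvent is bounded at any fixed distance from the spectrum.

In case (B), and outside the $N_k$ in case (U), the matrices $H/h$ lie in a compact set each of whose elements has a simple eigenvalue of strictly largest real part. Indeed, each element is either irreducible with non-negative off-diagonal entries, or diagonal with a unique largest entry. So the spectral gap of $\tilde Q/h$ is bounded below, and Cauchy's formula gives the claim.

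On $N_k$ we have $h\asymp w$. Let $\Pi$ be the spectral projection of $\tilde Q/w$ for the two eigenvalues $0$ and $\lambda_--\lambda_+$. It is an integral of the resolvent over the circle of radius $2c_0$, so it is bounded. Cauchy's formula now gives
\begin{equation}\label{dec}
\e^{t\tilde Q}=\one\varpi+\e^{-wt(\lambda_+-\lambda_-)}(\Pi-\one\varpi)+O(\e^{-cwt}),
\end{equation}
and \eqref{gap} finishes the proof of the first claim. The second generator has the same diagonal, spectrum and invariant law, so the same proof applies.

Differentiating $Hr=\Lambda r$ gives $\tilde Q\rho=-w(g'-(\varpi g')\one)$. Since $\varpi\rho=0$, it follows that $\rho=w\int_0^\infty(\e^{t\tilde Q}-\one\varpi)g'\,\dd t$. The bound on $\check\rho$ is obtained in the same way.
\end{proof}

We record two consequences in case (U). First, $\int_0^T\beta/\gamma=O(\log w)$. On bounded sets this follows from the definition of $\omega$. For large $s$ the integrand is at most $-Cwg_i'/(1+wg_i)$, with $i=i_D$. So $l(T)\one/l(0)\one=w^{O(1)}$, and with \eqref{ratio},
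\begin{equation}\label{logK}
\log K(w)=O(\log w).
\end{equation}
Second, \eqref{der}, \eqref{conc} and Lemma~\ref{L2} give $w\,\partial_w^2\Lambda\leqslant C\min\{1/w,\bar g\}/\omega$. If $T=\infty$, use $\min\{1/w,\bar g\}\leqslant w^{\nu-1}\bar g^{\,\nu}$ for large $s$. We obtain
\begin{equation}\label{L2w}
wL''(w)=O(w^{-c}).
\end{equation}

\begin{lemma}\label{L3}
For $s,t\in N_k$ and $m\in P$,
\[\frac{r_m(t)}{r_m(s)}=\Big(\frac{\varpi_m(t)}{\varpi_m(s)}\Big)^{1/2}\exp\big(O(|t-s|+\ve\log w)\big).\]
\end{lemma}

\begin{proof}
Let $y:=x_i/x_j$. By \eqref{quad} and \eqref{vec}, $\rho_j-\rho_i=\frac12y'/y+O(1)$. Also $\varpi_i=(1+O(\ve))/(1+y)$ and $\varpi_j=(1+O(\ve))\,y/(1+y)$. From $\varpi\rho=0$ and Lemma~\ref{L2},
\[
\rho_i=-\varpi_j(\rho_j-\rho_i)+O(\ve/\omega)=-\frac{y'}{2(1+y)}+O(1+\ve/\omega).
\]
Integration gives the claim for $m=i$. The case $m=j$ is symmetric.
\end{proof}

\subsection{Evolution away from the crossings}
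Put
\[
\eta:=\frac1{\vp h\omega^2},\qquad{\cal E}(s,t):=\sup_{[s,t]}\eta+\int_s^t\frac{\eta\beta}\gamma .
\]
In case (B), ${\cal E}=O(1/\vp)$ uniformly in $s$ and $t$. In case (U), on any fixed bounded set,
\begin{equation}\label{err}
{\cal E}(s,t)\leqslant\frac{C}{z\min_{[s,t]}\omega^2}.
\end{equation}
If $T=\infty$ and $s$ exceeds a large constant, then ${\cal E}(s,t)=O(1/\vp)$ in case (U) too, because $\int_s^\infty w|g_i'|(1+wg_i)^{-2}\leqslant1$.

\begin{lemma}\label{L4}
There is $\eta_0>0$ such that, if $\eta\leqslant\eta_0$ on a compact interval $[s,t]$, then entry by entry
\[
U(s,t)r(t)=r(s)\,\e^{\vp\int_s^t\Lambda+O({\cal E}(s,t))},\qquad l(s)U(s,t)=l(t)\,\e^{\vp\int_s^t\Lambda+O({\cal E}(s,t))}.
\]
\end{lemma}

\begin{proof}
Freeze $g$ at time $x$ in the definition of $U$. For $\tau\leqslant1$ this gives, entry by entry,
\begin{equation}\label{freeze}
U(x-\tau,x)=\e^{\vp\tau\Lambda(x)}\diag(r(x))\,\e^{\vp\tau\tilde Q(x)}\diag(r(x))^{-1}\,\e^{O(\vp h(x)\tau^2)}.
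\end{equation}
Let $y_m(x):=(U(x,t)r(t))_m/r_m(x)$ and $\Omega(x):=\osc_m\log y_m(x)$, where $\osc$ is the maximum minus the minimum. Thus $\Omega(t)=0$.

We move backwards in steps $\tau=B/(\vp\gamma(x))=B\eta(x)\omega(x)$. By Lemma~\ref{L2}, the constant $B$ can be chosen so that $\e^{\vp\tau\tilde Q(x)}$ divides the oscillation of every vector by at least $8$. If $\Omega(x)\leqslant1$, this stochastic matrix maps $y(x)$ to a vector whose logarithm has oscillation at most $(\e^{\Omega(x)}-1)/8\leqslant\Omega(x)/4$.

For small $\eta_0$, the functions $h$, $\omega$ and $\eta$ vary by a factor at most $2$ during a step. The error in \eqref{freeze} is $O(\eta)$. By Lemma~\ref{L2}, so is the change of each $\log r_m$. Therefore
\[\Omega(x-\tau)\leqslant\tfrac14\Omega(x)+c_1\eta(x).\]
By induction, $\Omega\leqslant4c_1\eta\leqslant1$ at the ends of the steps, provided $\eta_0$ is small. A stochastic matrix never increases the oscillation of the logarithm, so an incomplete step adds only $O(\eta)$. Hence $\Omega\leqslant C\eta$ on $[s,t]$.

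Now $\varpi y=l(x)U(x,t)r(t)$ equals $1$ at $x=t$. Since $\varpi\check\rho=0$,
\[
\frac{\dd}{\dd x}\log(\varpi y)=-\vp\Lambda+\sum_m\varpi_m\check\rho_m\Big(\frac{y_m}{\varpi y}-1\Big)=-\vp\Lambda+O\Big(\frac{\eta\beta}\gamma\Big).
\]
This proves the first claim. Transposition and reversal of time give the second.
\end{proof}

\begin{lemma}\label{L5}
Let $[s,t]$ be a fixed compact interval with $s<t$, containing no crossing in case {\rm(U)}. Then, entry by entry, $U(s,t)\sim\e^{\vp\int_s^t\Lambda}\,r(s)\,l(t)$.
\end{lemma}

\begin{proof}
Put $\bar\vp:=\vp(1+w)\to\infty$ and $\tau:=\bar\vp^{-2/3}$. On $[s,t]$ we have $\vp\gamma\asymp\vp h\asymp\bar\vp$. By Lemma~\ref{L2}, $\e^{\vp\tau\tilde Q(t)}=\one\varpi(t)+O(\exp(-c\bar\vp^{1/3}))$. By \eqref{ratio}, this error is negligible relative to every entry of $\varpi(t)$. So \eqref{freeze} gives $U(t-\tau,t)\sim\e^{\vp\tau\Lambda(t)}r(t)l(t)$.

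Here we may replace $\tau\Lambda(t)$ by $\int_{t-\tau}^t\Lambda$ and $r(t)$ by $r(t-\tau)$. Multiplication by the positive matrix $U(s,t-\tau)$ preserves entrywise relative errors. Lemma~\ref{L4} completes the proof.
\end{proof}

\subsection{Passage through a crossing}
For an interval $[s,t]$ put $S[s,t]:=l(s)U(s,t)r(t)\exp(-\vp\int_s^t\Lambda)$.

\begin{lemma}\label{L6}
In case {\rm(U)}, $S(N_k)\sim R(\delta_k(\vp,w))$.
\end{lemma}

\begin{proof}
Note that $\delta=z\ve^{\ell+\ell'}WW'/\kappa$. Passing to a subsequence, assume $\delta\to\delta_0\in[0,\infty]$. If $\delta_0=\infty$, then \eqref{err} gives ${\cal E}=O(1/\delta)$ on $N_k$. So $S(N_k)\to1$ by Lemma~\ref{L4}, as required. Assume from now on that $\delta_0<\infty$.

\medskip\noindent$\circ$ \emph{Reduction to a window.}
Fix a large $t_0$. Put $s(t):=s_k^\ve+t/\sqrt{\kappa z}$ and $s^\pm:=s(\pm t_0)$. Apply Lemma~\ref{L4} forwards up to $s^-$ and backwards down to $s^+$. By \eqref{err},
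\begin{equation}\label{win}
S(N_k)=S[s^-,s^+]\,\e^{O(t_0^{-2})},
\end{equation}
with a constant that does not depend on $t_0$.

Let $X_m(t):=\sqrt{z/\kappa}\,x_m(s(t))$. By Lemma~\ref{L1}, uniformly for $|t|\leqslant t_0$, we have $X_i-X_j\to t$ and $X_iX_j\sim\delta$. Hence
\[
X_i(t)\to\zeta(t),\qquad X_j(t)\to\zeta(-t),\qquad\zeta(t):=\tfrac12\big(t+\sqrt{t^2+4\delta_0}\big).
\]
By \eqref{gap}, $\sqrt{z/\kappa}\,(\lambda_+-\lambda_-)(s^+)\to\zeta_0:=\zeta(t_0)+\zeta(-t_0)$.

Conjugate by the constant matrix $\diag(r(s^+))$, and write $Q^*:=\tilde Q(s^+)/w$. The Feynman--Kac formula gives
\[
S[s^-,s^+]=\sum_mv_m\,\E\Big[\exp\int_{-t_0}^{t_0}V_{Z(t)}(t)\,\dd t\,\Big|\,Z(-t_0)=m\Big],\qquad v_m:=l_m(s^-)r_m(s^+).
\]
Here $Z(\cdot)$ is the chain with generator $\sqrt{z/\kappa}\,Q^*$, and
\[V_m(t):=\sqrt{z/\kappa}\,\big((g_m-\lambda_+)(s(t))-(g_m-\lambda_+)(s^+)\big).\]
The $V_m$ are bounded, for fixed $t_0$. Since $\hat g_m-g_m=O(\ve)$ in $C^1$, we have $V_i(t)\to\zeta(t_0)-\zeta(t)$ and $V_j(t)\to\zeta(-t_0)-\zeta(-t)$.

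\medskip\noindent$\circ$ \emph{The weights.}
For $m\in P$, Lemma~\ref{L3} gives $v_m\sim(\varpi_m(s^-)\varpi_m(s^+))^{1/2}$. By \eqref{vec},
\[\varpi_i(s^-)\to\frac{\zeta(t_0)}{\zeta_0},\qquad\varpi_i(s^+)\sim\frac{X_j(t_0)}{\zeta_0}\sim\frac{\delta}{\zeta(t_0)\zeta_0},\]
and symmetrically for $j$. Hence $v_i\sim v_j\sim\sqrt\delta/\zeta_0$. This holds also when $\delta_0=0$.

The other weights are negligible. The matrix $G+\ve Q-\lambda_+$ changes between $s^-$ and $s^+$ by a diagonal matrix that tends to $0$, so $vQ^*=o(\|v\|)$. The rows of the generator $Q^*$ indexed by $P$ tend to $0$, because their diagonal entries do. Hence $v_FQ^*_{FF}=o(\|v\|)$. The block $Q^*_{FF}$ is bounded, and its determinant $\det(G_{FF}+\ve Q_{FF}-\lambda_+)$ stays away from $0$. So its inverse is bounded, and $v_F=o(\|v\|)$.

\medskip\noindent$\circ$ \emph{The limiting chain.}
Let $m\in P$. Since row $m$ of $Q^*$ tends to $0$, the contour integral for $\Pi$ shows that row $m$ of $\Pi$ tends to the $m$-th unit vector. Also $(\varpi_i,\varpi_j)(s^+)\to(\zeta(-t_0),\zeta(t_0))/\zeta_0$. By \eqref{dec}, the transition probabilities of $Z(\cdot)$ out of $m$ therefore converge. The limit is the chain on $P$ with rate $\zeta(t_0)$ from $i$ to $j$ and rate $\zeta(-t_0)$ from $j$ to $i$.

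Expand the exponential in a power series and use dominated convergence. This gives
\begin{equation}\label{lim}
\frac{S[s^-,s^+]}{\sqrt\delta}\to\frac{f_i(-t_0)+f_j(-t_0)}{\zeta_0},
\end{equation}
where $f_i(t_0)=f_j(t_0)=1$ and
\begin{equation}\label{ode}
-f_i'=-\zeta(t)f_i+\zeta(t_0)f_j,\qquad-f_j'=\zeta(-t_0)f_i-\zeta(-t)f_j .
\end{equation}

\medskip\noindent$\circ$ \emph{Evaluation.}
Put $\Phi_0:=1$ and $\Phi_\mu(t):=\Gamma(\mu)^{-1}\int_0^\infty x^{\mu-1}\e^{-x^2/2-tx}\dd x$ for $\mu>0$. Then $\Phi_\mu'=-\mu\Phi_{\mu+1}$ and $\Phi_{\mu+1}'=t\Phi_{\mu+1}-\Phi_\mu$ for $\mu\geqslant0$. Since $\zeta(t)-\zeta(-t)=t$ and $\zeta(t)\zeta(-t)=\delta_0$, the pair
\[
(\hat f_i,\hat f_j)(t):=\frac{\exp(-\int_t^{t_0}\zeta(-x)\,\dd x)}{\Phi_{\delta_0}(t_0)}\big(\zeta(t_0)\Phi_{\delta_0+1}(t),\,\Phi_{\delta_0}(t)\big)
\]
solves \eqref{ode}. Now let $t_0\to\infty$. We have $\Phi_\mu(t_0)\sim t_0^{-\mu}$, so $\hat f(t_0)\to(1,1)$. The system \eqref{ode} preserves order when solved backwards. So $f$ may be replaced by $\hat f$ in \eqref{lim}, at the cost of a factor that tends to $1$. Furthermore,
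\[
\Phi_{\delta_0+1}(-t_0)\sim\frac{\sqrt{2\pi}\,t_0^{\delta_0}\e^{t_0^2/2}}{\Gamma(1+\delta_0)},\qquad
\int_{-t_0}^{t_0}\zeta=\frac{t_0^2}2+\delta_0+\delta_0\log\frac{t_0^2}{\delta_0}+o(1),
\]
where the logarithmic term is absent if $\delta_0=0$. Also $\hat f_j(-t_0)=o(\hat f_i(-t_0))$ and $\zeta_0\sim\zeta(t_0)$. The right-hand side of \eqref{lim} thus tends to $\sqrt{2\pi}(\delta_0/\e)^{\delta_0}/\Gamma(1+\delta_0)$. This is the limit of $R(\delta)/\sqrt\delta$. With \eqref{win}, the lemma follows.
\end{proof}

\subsection{Result}

\begin{theorem}\label{T1}
In case {\rm(B)}, $M(\vp,w)\sim K(w)\,\e^{\vp L(w)}$. In case {\rm(U)},
\[M(\vp,w)\sim K(w)\,\e^{\vp L(w)}\prod_{k=1}^DR\big(\delta_k(\vp,w)\big).\]
\end{theorem}

\begin{proof}
Let $T<\infty$. In case (B), apply Lemma~\ref{L5} to $[0,T]$. In case (U), factorize $U(0,T)$ over the $N_k$ and the $D+1$ intervals that remain. Lemma~\ref{L5} gives $M\sim K(w)\e^{\vp L(w)}\prod_kS(N_k)$, and Lemma~\ref{L6} applies.

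Let $T=\infty$, and use the same factorization on $[0,s]$ for a large fixed $s$. For fixed $\vp$ and $w$, the vector $(l(\infty)\one)\,r(t)$ tends to $\one$ as $t\to\infty$. So Lemma~\ref{L4} gives
\[\lim_{t\to\infty}U(s,t)\one=\big(l(\infty)\one\big)\,r(s)\exp\Big(\vp\int_s^\infty\Lambda+O(1/\vp)\Big),\]
which completes the proof.
\end{proof}

In case (U) we have $\delta_k\geqslant cw^{-C}$, while $R(\delta)\asymp\min\{1,\sqrt\delta\}$. So Theorem~\ref{T1} and \eqref{logK} imply
\begin{equation}\label{crude}
\log M(\vp,w)=\vp L(w)+O(\log w).
\end{equation}

\section{Exact asymptotics}\label{EA}

Conditioning on the chain gives $\E\,\e^{\vt C_n}=M(\vp_n,\psi_n\alpha(\vt))$. By Theorem~\ref{T1}, the main part of the logarithm of this transform is $\Psi_n(\vt):=\vp_nL(\psi_n\alpha(\vt))$. We twist $C_n$ accordingly, and then prove a local limit theorem under the new measure.

\subsection{Analysis of the twisting factor}
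The function $\Psi_n'(\vt)/n=\alpha'(\vt)L'(\psi_n\alpha(\vt))$ increases strictly from $ab$ to $\infty$ as $\vt$ increases from $0$. So $\vt_n$ is well defined, and $\Psi_n''(\vt_n)=\sigma_n^2$. As $u/b^+\leqslant\alpha'(\vt_n)\leqslant u/b$, the $\vt_n$ stay in a compact subset of the open interval of Assumption~\ref{A1}. By passing to subsequences, it suffices to treat three cases.

\begin{itemize}
\item[(I)] $\psi_n\to\psi_\infty<\infty$. Then $w_n$ is bounded and $\sigma_n^2\asymp n$. Also $\vt_n$ converges to the positive root of $\alpha'(\vt)L'(\psi_\infty\alpha(\vt))=u$.
\item[(II)] $\psi_n\to\infty$, $\vp_n\to\infty$ and $u<ab^+$. Then $L'(w_n)\leqslant u/a<b^+$, so $w_n$ is bounded and $\vt_n\to0$. It follows that $w_n\to w^\star>0$, where $aL'(w^\star)=u$. Hence $\vt_n\sim w^\star/(a\psi_n)$ and $\sigma_n^2\sim n\psi_na^2L''(w^\star)$.
\item[(III)] $\psi_n\to\infty$, $u>ab^+$, and $\vp_n$ and $g$ are as in (U). Then $\alpha'(\vt_n)\geqslant u/b^+>a$, so $w_n\asymp\psi_n\to\infty$. It follows that $\vt_n\to\vt^+>0$, where $b^+\alpha'(\vt^+)=u$. By \eqref{L2w}, $\sigma_n^2\sim nb^+\alpha''(\vt^+)$.
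\end{itemize}
In all three cases $\vt_n\sigma_n\to\infty$.

\subsection{Change of measure}
Define $\QQ_n$ by $\dd\QQ_n/\dd\PP=\e^{\vt_nC_n}/M(\vp_n,w_n)$, and put $D_n:=C_n-un$. Then
\begin{equation}\label{com}
\xi_n(u)=M(\vp_n,w_n)\,\e^{-\vt_nun}\,\Delta_n,\qquad\Delta_n:=\E_{\QQ_n}\big[\e^{-\vt_nD_n};D_n\geqslant0\big].
\end{equation}
Write $Y:=Y_{\vp_n}$ and $z_n:=\vp_nw_n=n\alpha(\vt_n)$. Under $\QQ_n$ the law of $Y$ is twisted by $\e^{z_nY}$. Given $Y$, the logarithmic moment generating function of $C_n$ is $t\mapsto nY(\alpha(\vt_n+t)-\alpha(\vt_n))$.

\begin{lemma}\label{L7}
Under $\QQ_n$, $D_n/\sigma_n$ converges in law to a standard Normal variable.
\end{lemma}

\begin{proof}
In cases (I) and (II), Theorem~\ref{T1} and the continuity of $K$ give, for real $t$,
\[
\log\E_{\QQ_n}\e^{tD_n/\sigma_n}=\Psi_n(\vt_n+t/\sigma_n)-\Psi_n(\vt_n)-t\Psi_n'(\vt_n)/\sigma_n+o(1).
\]
This tends to $t^2/2$, because $\Psi_n''(\vt_n(1+o(1)))\sim\sigma_n^2$.

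In case (III), \eqref{crude} and \eqref{L2w} give, uniformly for $|y|\leqslant z_n/2$,
\[
\log\E_{\QQ_n}\e^{y(Y-L'(w_n))}\leqslant Cy^2w_n^{-c}/z_n+C\log w_n .
\]
We have $z_n\asymp n$ and $w_n=O(n)$, so we may take $y=\pm\sqrt n\log^2w_n$. The right-hand side is then $O(\log w_n)$. By Markov's inequality, $\sqrt n\,(Y-L'(w_n))\to0$ in $\QQ_n$-probability. Since $u=\alpha'(\vt_n)L'(w_n)$, the conditional characteristic function of $D_n/\sqrt n$ given $Y$ equals
\[
\exp\Big(\ii t\sqrt n\,\alpha'(\vt_n)\big(Y-L'(w_n)\big)-\tfrac12t^2\alpha''(\vt_n)Y+o(1)\Big).
\]
It converges in probability to $\exp(-\frac12t^2b^+\alpha''(\vt^+))$.
\end{proof}

\subsection{Analysis of $\Delta_n$ as $n\to\infty$}

\begin{lemma}\label{L8}
As $n\to\infty$, $\chi(\vt_n)\,\sigma_n\sqrt{2\pi}\,\Delta_n\to1$.
\end{lemma}

\begin{proof}
Let $\phi_n$ be the characteristic function of $D_n$ under $\QQ_n$. We claim that
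\begin{equation}\label{cf}
|\phi_n(t)|\leqslant\e^{-c\sigma_n^2t^2}+C\e^{-cn}
\end{equation}
for $|t|\leqslant B\vt_n$, where $B$ is arbitrary and $c$ depends on $B$. In the lattice case of (I) and (III), the range is $|t|\leqslant\pi$ instead.

In cases (I) and (III), Assumption~\ref{A1} and compactness give ${\rm Re}\,\alpha(\vt_n+\ii t)-\alpha(\vt_n)\leqslant-ct^2$ in this range. Conditioning on $Y$ yields $|\phi_n(t)|\leqslant\e^{-cnt^2}+\QQ_n(Y<b/2)$. By $L(w)\geqslant bw$, Theorem~\ref{T1} and \eqref{crude},
\[\QQ_n(Y<b/2)\leqslant\frac{\e^{z_nb/2}}{M(\vp_n,w_n)}\leqslant\e^{-z_nb/2+O(\log n)}.\]

In case (II), put $\varsigma:=\psi_n\alpha(\vt_n+\ii t)$. Then $\varsigma$ is bounded, ${\rm Re}\,\varsigma\leqslant w_n$, and ${\rm Im}\,\varsigma\sim a\psi_nt$ uniformly. Lemma~\ref{LA} in Appendix~\ref{APA} and $Y\geqslant0$ give
\[|\phi_n(t)|=\frac{|\E\,\e^{\vp_n\varsigma Y}|}{M(\vp_n,w_n)}\leqslant\e^{-c\vp_n\psi_n^2t^2}.\]
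As $\vp_n\psi_n^2\asymp\sigma_n^2$, this proves \eqref{cf}.

In the lattice case of (I) and (III), apply Fourier inversion. By Lemma~\ref{L7} and \eqref{cf}, $\sigma_n\sqrt{2\pi}\,\QQ_n(D_n=m)$ tends to $1$ for each integer $m$, and is bounded uniformly in $m$. Summing against $\e^{-\vt_nm}$ proves the lemma.

In the remaining cases $\chi(\vt_n)\sim\vt_n$. Let $k$ be continuous and integrable, with compactly supported Fourier transform $\hat k(t)=\int\e^{-\ii tx}k(x)\,\dd x$. By Lemma~\ref{L7}, \eqref{cf} and dominated convergence,
\[
\vt_n\sigma_n\sqrt{2\pi}\,\E_{\QQ_n}k(\vt_nD_n)=\frac1{\sqrt{2\pi}}\int\hat k\Big(\frac t{\vt_n\sigma_n}\Big)\phi_n\Big(\frac t{\sigma_n}\Big)\dd t\to\int k .
\]
The function $\e^{-x}1\{x\geqslant0\}$ has a majorant and a minorant of this type whose integrals are arbitrarily close to $1$; see \cite{GV}. The lemma follows.
\end{proof}

\subsection{Result}
We combine \eqref{com}, Theorem~\ref{T1} and Lemma~\ref{L8}. In case (I) all $\delta_k$ tend to $\infty$, so the factors $R(\delta_k)$ tend to $1$ and may be inserted freely. This proves the main result.

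\begin{theorem}\label{T2}
Let Assumption~\ref{A1} hold, let $u>ab$, and let $\vp_n\to\infty$. With the notation of \eqref{LK}, \eqref{R} and \eqref{sig}, put
\[\Xi_n:=\frac{K(w_n)}{\chi(\vt_n)\,\sigma_n\sqrt{2\pi}}\exp\big(\vp_nL(w_n)-\vt_nun\big).\]
{\rm(i)} If $u<ab^+$, or if $\psi_n$ is bounded, then $\xi_n(u)\sim\Xi_n$.

\noindent{\rm(ii)} If $u>ab^+$ and Assumption~\ref{A2} holds, then
\[\xi_n(u)\sim\Xi_n\prod_{k=1}^DR\big(\delta_k(\vp_n,w_n)\big).\]
If $T<\infty$, then in {\rm(ii)} it suffices that $\vp_n$ is bounded away from $0$.
\end{theorem}

\section{Fast and slow regime}\label{REG}

For $\vp_n=n$, the numbers $\vt_n$, $w_n$ and $\sigma_n^2/n$ do not depend on $n$, and Theorem~\ref{T2}(i) is already explicit. In the other regimes the exponent can be expanded in a convergent series.

\subsection{Fast regime}
Let $\vt^\star$ solve $b\alpha'(\vt^\star)=u$. The function $(\vt,x)\mapsto L(x\alpha(\vt))/x-\vt u$ is analytic near $(\vt^\star,0)$. For $x=0$ it has a non-degenerate critical point in $\vt$ at $\vt^\star$. By the implicit function theorem its critical value $E_+(x)$ is analytic near $0$, and
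\[E_+(x)=b\alpha(\vt^\star)-\vt^\star u+\tfrac12L''(0)\alpha(\vt^\star)^2x+O(x^2).\]
The coefficient of $x$ is positive. Comparing Theorem~\ref{T2}(i) with the Bahadur--Rao asymptotics of $\PP(A(bn)\geqslant un)$, we obtain the following.

\begin{corollary}\label{C1}
If $\psi_n\to0$, then
\[\xi_n(u)\sim\frac{\exp(nE_+(\psi_n))}{\chi(\vt^\star)\sqrt{2\pi nb\alpha''(\vt^\star)}},\]
and $\xi_n(u)\sim\PP(A(bn)\geqslant un)$ holds if and only if $\vp_n/n^2\to\infty$.
\end{corollary}

\subsection{Slow regime, $u<ab^+$}
In the same way, $\tau\mapsto L(\alpha(x\tau)/x)-\tau u$ has a critical value $E_-(x)$ near $\tau=w^\star/a$. It is analytic near $x=0$, with $E_-(0)=L(w^\star)-w^\star u/a$.

\begin{corollary}\label{C2}
If $\psi_n\to\infty$, $\vp_n\to\infty$ and $ab<u<ab^+$, then
\[\xi_n(u)\sim\frac{K(w^\star)\exp(\vp_nE_-(1/\psi_n))}{w^\star\sqrt{2\pi\vp_nL''(w^\star)}}.\]
\end{corollary}

If $\psi_n$ is a power of $n$, only finitely many terms of $E_\pm$ matter. Corollaries~\ref{C1} and~\ref{C2} then have the form of the theorems in \cite{HM}. The next case is different.

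\subsection{Slow regime, $u>ab^+$}
Let $T<\infty$, and write $i(s)$ for the leader at time $s$. Put $\alpha^+:=\alpha(\vt^+)$ and
\[
E_0:=b^+\alpha^+-\vt^+u,\qquad\bar q:=\int_0^T|q_{i(s)i(s)}|\,\dd s,\qquad v:=\frac1{\alpha^+}\sum_{k=1}^D\frac{q_{i_{k-1}i_k}\,q_{i_ki_{k-1}}}{\kappa_k}.
\]
The following lemma is proved in Appendix~\ref{APB}.

\begin{lemma}\label{L9}
Let $T<\infty$, let Assumption~\ref{A2} hold, and let $g$ be real-analytic near each $s_k$. There are functions $f_0,f_1$, analytic at $0$, such that for large $w$
\[L(w)/w=f_0(1/w)+f_1(1/w)\,w^{-2}\log w .\]
They satisfy $f_0(0)=b^+$, $f_0'(0)=-\bar q$ and $f_1(0)=2v\alpha^+$. If $p_{i_0}>0$, then as $w\to\infty$,
\[K(w)\sim p_{i_0}\prod_{k=1}^D\sqrt{W_k/W_k'}\;w^{(\ell_k'-\ell_k)/2}.\]
\end{lemma}

Put $x=1/\psi_n$ and $X=\psi_n^{-2}\log\psi_n$. By the lemma, and with $\alpha=\alpha(\vt)$,
\[\frac{\Psi_n(\vt)}n-\vt u=\alpha f_0(x/\alpha)+\frac{X+x^2\log\alpha}{\alpha}f_1(x/\alpha)-\vt u .\]
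The right-hand side is analytic in $(\vt,x,X)$ near $(\vt^+,0,0)$. So its critical value $E(x,X)$ is analytic near the origin, and
\[E(x,X)=E_0-\bar qx+2vX+O(x^2+X^2).\]
Since $R(\delta(1+o(1)))\sim R(\delta)$, Theorem~\ref{T2}(ii) gives the following.

\begin{corollary}\label{C3}
Under the assumptions of Lemma~\ref{L9}, let $p_{i_0}>0$, $u>ab^+$, $\psi_n\to\infty$ and $\inf_n\vp_n>0$. Then
\[
\xi_n(u)\sim\frac{p_{i_0}\exp\big(nE(\psi_n^{-1},\psi_n^{-2}\log\psi_n)\big)}{\chi(\vt^+)\sqrt{2\pi nb^+\alpha''(\vt^+)}}\prod_{k=1}^D\sqrt{\frac{W_k}{W_k'}}\,(\alpha^+\psi_n)^{(\ell_k'-\ell_k)/2}R\big(\delta_k(\vp_n,\alpha^+\psi_n)\big).
\]
\end{corollary}

\begin{example}\label{EX1}
In Corollary~\ref{C3} let $\vp_n=n^f$, $D\geqslant1$, and $\ell_k=\ell_k'=1$ for all $k$. Then $v>0$, and each $\delta_k$ is a constant multiple of $n^{2f-1}$. For positive constants $\bar c$,
\[
\xi_n(u)\sim\begin{cases}
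\bar c\;n^{-1/2-D(1/2-f)}\exp(nE_0-\bar qn^f)&\text{if }0\leqslant f<\frac12,\\[2pt]
\bar c\;n^{v-1/2}\exp(nE_0-\bar q\sqrt n)&\text{if }f=\frac12,\\[2pt]
\bar c\;n^{-1/2}\exp\big(nE_0-\bar qn^f+2v(1-f)n^{2f-1}\log n+\cdots\big)&\text{if }\frac12<f<1.
\end{cases}
\]
The dots stand for finitely many terms of the series for $nE$, each of them $O(n^{2f-1})$. For $f=0$ we recover the power $n^{-(D+1)/2}$ of \cite{BDM}. For general $\ell_k,\ell_k'$, the parameter $\delta_k$ is of order $1$ at $f=1-1/(\ell_k+\ell_k')$. \hfill$\Diamond$
\end{example}

\section{Applications to infinite-server queues}\label{APP}

Customers arrive at rate $n\lambda_m$ while a background chain, sped up by $\vp_n$, is in state $m$. Given the path of the chain, the number of customers present is Poisson distributed; see e.g.\ \cite{BDM,DA}. So we take $\alpha(\vt)=\e^\vt-1$, and only need to identify the Poisson parameter.

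\subsection{Service times drawn upon arrival}
Suppose a customer who arrives in state $m$ has a service time with tail function $\bar F_m$. For exponential service times this is Model II of \cite{BDM}. If the system starts empty, the number present at time $T$ is $C_n$ with $g_m(s)=\lambda_m\bar F_m(T-s)$. The stationary number is $C_n$ with $T=\infty$ and $g_m(s)=\lambda_m\bar F_m(s)$, where $J(\cdot)$ is the time-reversed stationary background chain.

Assumption~\ref{A1} holds if the service times have finite means and bounded continuous densities, and the $g_m$ are not all identical. For exponential service times, Assumption~\ref{A2} holds for generic parameters.

\begin{example}
Take two states and exponential service rates $\mu_1<\mu_2$, with $0<\lambda_1<\lambda_2$. Assume that $s^\star:=\log(\lambda_2/\lambda_1)/(\mu_2-\mu_1)<T<\infty$ and $p_1>0$. There is one crossing, at $T-s^\star$, with $\kappa_1=(\mu_2-\mu_1)\lambda_1\e^{-\mu_1s^\star}$. For $\vp_n=\sqrt n$ and $u>b^+$, Example~\ref{EX1} gives
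\[
\xi_n(u)\sim\bar c\;n^{v-1/2}\exp\Big(n\Big(u-b^+-u\log\frac u{b^+}\Big)-\sqrt n\,\big(q_{12}(T-s^\star)+q_{21}s^\star\big)\Big),
\]
where $v=q_{12}q_{21}b^+/(\kappa_1(u-b^+))$. The power of $n$ thus varies with the level $u$, and is positive for $u$ close to $b^+$. \hfill$\Diamond$
\end{example}

\subsection{Modulated service rates}
Now let every customer present leave at rate $\mu_m>0$ while the chain is in state $m$. This is Model I of \cite{BDM}. Let $\check J(\cdot)$ be the time-reversed stationary background chain, with rates $\check q_{mm'}$. The stationary Poisson parameter is $n$ times
\[
\int_0^\infty\lambda_{\check J(\vp t)}\exp\Big(-\int_0^t\mu_{\check J(\vp x)}\dd x\Big)\dd t=\int_0^\infty\frac{\lambda_{J(\vp s)}}{\mu_{J(\vp s)}}\,\e^{-s}\,\dd s .
\]
Here we substituted $s=\int_0^t\mu_{\check J(\vp x)}\dd x$. The time-changed chain $J(\cdot)$ has rates $\check q_{mm'}/\mu_m$ and starts in $\check J(0)$. So Theorem~\ref{T2} applies, with $T=\infty$ and $g_m(s)=(\lambda_m/\mu_m)\e^{-s}$, provided the loads $\lambda_m/\mu_m$ are not all equal. Assumption~\ref{A2} holds, with $D=0$, if the largest load belongs to a single state.

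For each of these queues, let $\vp_n=n^f$ with $f>1$. By Corollary~\ref{C1}, the tail of the averaged queue is asymptotically exact for $f>2$. It is too small by a constant factor for $f=2$, and by a factor $\exp((c+o(1))n^{2-f})$, with $c>0$, for $1<f<2$.

\section{Discussion and concluding remarks}\label{DISC}

Theorem~\ref{T2} reduces the tail probability to an eigenvalue computation for a $d\times d$ matrix, whatever the ratio of the two timescales. The only correction to the adiabatic approximation is one factor $R(\delta_k)$ per crossing. The chain enters this factor only through the weights and lengths of the shortest paths between the two competing states.

\subsection*{Follow-up research}
Three cases are not covered here.
\begin{itemize}
\item[$\circ$] The critical level $u=ab^+$, when $\psi_n$ is unbounded.
\item[$\circ$] Degenerate crossings, such as tangencies or ties among three states, when $u>ab^+$ and $\psi_n$ is unbounded. The local problem \eqref{ode} then changes.
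\item[$\circ$] The queue with modulated service rates at a finite time. The time change of Section~\ref{APP} then makes the horizon random.
\end{itemize}

\appendix

\section{A bound on the characteristic function}\label{APA}

\begin{lemma}\label{LA}
For $\varsigma$ in a bounded subset of ${\mathbb C}$ and all large $\vp$,
\[\big|\E\,\e^{\vp\varsigma Y_\vp}\big|\leqslant\e^{-c\vp({\rm Im}\,\varsigma)^2}\,\E\,\e^{\vp({\rm Re}\,\varsigma)Y_\vp}.\]
\end{lemma}

\begin{proof}
Write $\varsigma=x+\ii y$. Choose a compact interval on which $g(s)$ is never a constant vector. Inside it take at least $c\vp$ consecutive blocks of length $1/\vp$. Twist the law of the chain by $\e^{\vp xY_\vp}$, and condition on its path outside the blocks and at their endpoints. The blocks are then independent.

The block that starts at $s$ contributes to $\vp Y_\vp$ the bounded variable
\[Z:=\int_0^1g_{J^*(t)}(s+t/\vp)\,\dd t,\]
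where $J^*$ is one of finitely many bridges of $J(\cdot)$ of duration $1$, twisted by $\e^{xZ}$. With $Z'$ an independent copy,
\[\frac{1-|\E\,\e^{\ii yZ}|^2}{y^2}=\E\,\frac{1-\cos(y(Z-Z'))}{y^2}.\]
The right-hand side is continuous in $(s,1/\vp,x,y)$, also at $1/\vp=0$ and at $y=0$.

At $1/\vp=0$ it is positive. Indeed, with positive probability the bridge visits two states with different values of $g_m(s)$, and then the law of $Z$ has an absolutely continuous component. By compactness, $|\E\,\e^{\ii yZ}|\leqslant\e^{-cy^2}$ for large $\vp$. Multiplying over the blocks proves the lemma.
\end{proof}

\section{Proof of Lemma \ref{L9}}\label{APB}

$\circ$ \emph{Expansion of $L$.} We have $L(w)/w=\int_0^T\lambda_+\,\dd s$, where $\lambda_+=\ve\Lambda$. Away from the crossings, $\lambda_+$ is analytic in $\ve$ near $0$, uniformly in $s$.

Near $s_k$, the symmetric functions $\lambda_++\lambda_-$ and $\frac14(\lambda_+-\lambda_-)^2$ are analytic in $(s,\ve)$. At $\ve=0$ the second equals $\frac14(g_j-g_i)^2$, which has a non-degenerate minimum at $s_k$. By the analytic Morse lemma with a parameter, there is an analytic coordinate $x=x(s,\ve)$ in which
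\[\tfrac14(\lambda_+-\lambda_-)^2=x^2+y(\ve),\]
with $\partial_sx=\kappa/2$ at $(s_k,0)$. The function $y$ is analytic, and $y(\ve)\sim WW'\ve^{\ell+\ell'}$ by \eqref{gap}.

For small fixed $x_0$, the endpoints of $\{s:|x|\leqslant x_0\}$ are analytic in $\ve$. So the only non-analytic contribution of this crossing comes from
\[\int_{-x_0}^{x_0}\sqrt{x^2+y}\;\partial_xs\,\dd x .\]
Expand $\partial_xs$ in powers of $x$, taking $x_0$ smaller than half the radius of convergence. Odd powers contribute nothing. The integrals $I_m:=\int_0^{x_0}x^{2m}\sqrt{x^2+y}\,\dd x$ satisfy
\begin{align*}
I_0&=\tfrac12x_0\sqrt{x_0^2+y}+\tfrac12y\log\Big(x_0+\sqrt{x_0^2+y}\Big)-\tfrac14y\log y,\\
(2m+2)I_m&=x_0^{2m-1}(x_0^2+y)^{3/2}-(2m-1)\,y\,I_{m-1}.
\end{align*}
By induction, $I_m=A_m(y)+B_m(y)\,y\log y$, where $A_m$ and $B_m$ are analytic and $O(x_0^{2m})$ on $|y|<x_0^2/2$. Moreover $B_0=-\frac14$ and $B_m(0)=0$ for $m\geqslant1$.

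Summing the series, the integral equals an analytic function of $\ve$ minus $B(\ve)\,y\log y$, with $B$ analytic and $B(0)=1/\kappa$. Since $\log y+(\ell+\ell')\log w$ is analytic in $\ve$, the expansion of $L$ follows. A crossing contributes $2WW'/\kappa$ to $f_1(0)$ if $\ell=\ell'=1$, and nothing otherwise.

Finally, $(\lambda_+-\bar g)/\ve$ lies in $[-q,0]$ and tends to $q_{i(s)i(s)}$ away from the crossings. So $f_0(0)=b^+$ and $f_0'(0)=-\bar q$.

\medskip\noindent$\circ$ \emph{Asymptotics of $K$.} Fix a small $\tau>0$, and let $s$ be at distance at least $\tau$ from the crossings, with leader $i$. First-order perturbation shows that $r_m/r_i$ and $l_m/l_i$ are $O(\ve)$ for $m\neq i$. Hence $\varpi_i=1-O(\ve)$, and
\[K(w)\sim p_{i_0}\,r_{i_0}(0)/r_{i_D}(T).\]
By $\varpi\rho=0$ and Lemma~\ref{L2} we also have $\rho_i=O(\ve)$. So $r_i$ is asymptotically constant on each of these stretches.

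At $s_k^\ve$ we have $x_i=x_j$, so $\varpi_i$ and $\varpi_j$ tend to $\frac12$. By \eqref{quad} and \eqref{vec}, at this point $r_i/r_j\sim\sqrt{W/W'}\,\ve^{(\ell-\ell')/2}$. Applying Lemma~\ref{L3} on both sides of $s_k^\ve$ gives
\[\frac{r_i(s_k-\tau)}{r_j(s_k+\tau)}=\sqrt{W/W'}\;w^{(\ell'-\ell)/2}\,\e^{O(\tau)+o(1)}.\]
Multiply over the crossings, let $w\to\infty$, and then let $\tau\downarrow0$. \hfill$\square$

\end{document}
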